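# Optimal Rates of Strong Convergence under Unknown Error Bounds for Generalized Equilibrium Problems and Strictly Pseudocontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit iteration for a nonexpansive mapping $T$ with a fixed point in a Hilbert space, and apply it to generalized equilibrium problems and strict pseudocontractions. It evaluates $T$ once per step, converges strongly, and is Fejér monotone up to a prescribed factor $1+\varepsilon$. Its residual at step $n$ is $O(\varepsilon^{-1/2}d(x_m,F(T))/(n-m+1))$ for every $m\le n$. Suppose that the residual at distance $t$ from the solution set is at least $\psi(t)$, where $\psi$ is positive, nondecreasing and unknown. For fixed $\varepsilon$, the error in norm then falls from $R$ to $\delta$ in $O(\int_{\delta/12}^R dt/\psi(t))$ steps for one mapping, and in $O(\int_{\delta/12}^R t\,dt/\psi(t)^2)$ steps for a common solution of several. In infinite dimension, whenever $\psi(t)/t$ is nondecreasing and at most $1/16$, both bounds are optimal among deterministic black-box algorithms, up to constant factors in the number of steps and in $\delta$.

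## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the set of fixed points of a mapping $S$, and $d(x,D)$ for the distance from $x$ to a set $D$. A mapping $S:C\to C$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C. \tag{1.1}$$

The case $k=0$ defines the nonexpansive mappings. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

The generalized equilibrium problem for $A$ and a bifunction $F:C\times C\to\mathbb R$ has the solution set

$$\mathrm{EP}(F,A)=\{x\in C: F(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}. \tag{1.2}$$

It includes equilibrium problems ($A=0$) and variational inequalities ($F=0$). The usual hypotheses are that, for all $x,y,z\in C$,

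- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under them $F$ has resolvents $J^F_r$, recalled in Lemma 1.1.

In 2010, Kim, Cho and Qin [1] extended a theorem of Tada and Takahashi [2] by means of the shrinking projection method of [3].

**Theorem KCQ.** *Let $F_1,F_2$ satisfy (A1)–(A4), let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $S$ be a $k$-strict pseudocontraction. Suppose that $\mathcal F=\mathrm{EP}(F_1,A)\cap\mathrm{EP}(F_2,B)\cap F(S)\ne\emptyset$. Let $x_1\in C_1=C$ and*

$$\begin{gathered}
z_n=\gamma_nJ^{F_1}_{r_n}(x_n-r_nAx_n)+(1-\gamma_n)J^{F_2}_{s_n}(x_n-s_nBx_n),\\
y_n=\alpha_nx_n+(1-\alpha_n)(\beta_nz_n+(1-\beta_n)Sz_n),\\
C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.
\end{gathered}\tag{1.3}$$

*If the positive numbers $\alpha_n,\beta_n,\gamma_n,r_n,s_n$ stay in compact subsets of $[0,1)$, $[k,1)$, $(0,1)$, $(0,2\alpha)$, $(0,2\beta)$, respectively, then $x_n\to P_{\mathcal F}x_1$ strongly.*

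This theorem gives no rate. Rates in norm are usually obtained from an *error bound*, which says that the residual at $x$ is at least $\psi(d(x,\mathcal F))$. One rarely knows $\psi$, or even whether an error bound holds. It is therefore natural to ask for one algorithm that always converges strongly and that is as fast as possible under whichever error bound happens to hold.

The known methods meet this request only in part.

(I) Mann's iteration is Fejér monotone, that is, its distance to each solution never increases. It converts error bounds into rates [4, 5]. Without an error bound it need not converge strongly [6], even after Cesàro averaging [7]. If $\psi(t)=t/\gamma$, it may need on the order of $\gamma^2$ steps to halve the error, as a small plane rotation shows.

(II) Hybrid projection methods [1–3, 8] and Halpern's iteration [9, 10] converge strongly to the nearest solution. Halpern's iteration also has the optimal residual rate $O(1/n)$ [11–13], but it is not linearly convergent even for $T=0$. The method of [14] has residual $o(1/n)$, and its convergence theorem gives weak convergence.

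(III) Restarted Halpern iterations have accelerated rates under strong monotonicity (Diakonikolas [15]), under a Hölder-type growth condition (Park and Ryu [13]), and under the sharpness of linear programs (Lu and Yang [16]). These are the closest earlier results. Restarting discards the fixed anchor on which Halpern's strong convergence theorem depends.

In this paper we give such an algorithm. Theorem 2.1 assumes only that a fixed point exists. It yields strong convergence, Fejér monotonicity up to a factor $1+\varepsilon$, and the accelerated residual bound counted from every intermediate iterate. Theorem 2.2 derives rates in norm for every positive nondecreasing $\psi$. Theorem 2.3 gives matching lower bounds for deterministic algorithms in infinite dimension when $\psi(t)/t$ is nondecreasing and at most $1/16$. Theorem 2.5 shows, in the same model, that these rates cannot be attained if the limit must be the nearest solution.

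Restarting when the residual has decreased is taken from [15, 16]. To recover strong convergence we work in a product space, where we can use Moreau's observation [17] that Fejér monotonicity with respect to a ball forces finite length. The extra coordinates are discrete versions of the stop operators of hysteresis theory [18]. Related devices are dry friction in optimization [19] and the addition of iterates in online learning [20]. The lower bounds use the resisting oracle technique. For one mapping and linear $\psi$, the lower bound is the classical one for contractions [21].

We shall use three lemmas.

**Lemma 1.1** (see [22–24]). *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one $z=J^F_rx\in C$ such that*

$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C,$$

*and $J^F_r$ is nonexpansive. If $A$ is $\alpha$-inverse-strongly monotone and $r\le2\alpha$, then $J^F_r(I-rA)$ is nonexpansive with fixed point set $\mathrm{EP}(F,A)$. If $S$ is a $k$-strict pseudocontraction, then $kI+(1-k)S$ is nonexpansive with fixed point set $F(S)$.*

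**Lemma 1.2.** *Let $T_1,\dots,T_\ell:H\to H$ be nonexpansive with $\mathcal F=\bigcap_iF(T_i)\neq\emptyset$, and put*

$$T=\frac1\ell\sum_{i=1}^\ell T_i,\qquad \Delta(x)=\Big(\frac1\ell\sum_{i=1}^\ell\|x-T_ix\|^2\Big)^{1/2}. \tag{1.4}$$

*Then $\Delta(x)^2\le2\|x-Tx\|\,d(x,\mathcal F)$. In particular, $F(T)=\mathcal F$.*

*Proof.* Let $p=P_{\mathcal F}x$. The inequality $\|T_ix-p\|\le\|x-p\|$ is equivalent to $\|x-T_ix\|^2\le2\langle x-T_ix,x-p\rangle$. Average over $i$. □

The next lemma rests on the fact that Halpern's iteration moves almost in a straight line until its residual begins to fall.

**Lemma 1.3.** *Let $G$ be a nonexpansive self-mapping of a Hilbert space, let $p\in F(G)$, and let $0<\tau\le1/20$. Suppose that $\eta=\|Gz_0-z_0\|>0$, and put*

$$z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}Gz_n,\qquad v_n=Gz_n-z_n.$$

*Then there is a first $N\ge1$ with $\|v_N\|^2\le(1-\tau^2)\eta^2$. For $0\le m\le n\le N$,*

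(a) $\|v_n\|\le\eta$ *and* $\|z_n-z_0\|\le n\eta/2$;

(b) $\|z_n-p\|^2+n^2\eta^2/13\le\|z_0-p\|^2$;

(c) $(1-18\tau^2)\|z_n-p\|^2+(n-m)^2\eta^2/14\le\|z_m-p\|^2$.

*Proof.* For the moment allow $N=\infty$. Put $g_0=v_0$ and $g_n=2(z_n-z_0)/n$ for $n\ge1$. The recursion gives

$$g_{n+1}=\frac{ng_n+2v_n}{n+2},\qquad z_{n+1}-z_n=v_n-\tfrac12g_{n+1}. \tag{1.5}$$

Thus $Gz_{n+1}-Gz_n=v_{n+1}-\frac12g_{n+1}$, and nonexpansiveness yields

$$\|v_{n+1}\|^2-\langle v_{n+1},g_{n+1}\rangle\le\|v_n\|^2-\langle v_n,g_{n+1}\rangle=\frac n{n+2}\big(\|v_n\|^2-\langle v_n,g_n\rangle\big).$$

By induction,

$$\|v_n\|^2\le\langle v_n,g_n\rangle,\qquad\|v_n\|^2\le\langle v_n,g_{n+1}\rangle. \tag{1.6}$$

The first of these is the known potential inequality for Halpern's iteration [12, 15]. It implies $\|v_n\|\le\|g_n\|$, so $\|g_{n+1}\|\le\|g_n\|\le\eta$ by (1.5). This proves (a). For $0\le n<N$, (1.6) also gives

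$$\|v_n-g_n\|^2\le\|g_n\|^2-\|v_n\|^2\le\tau^2\eta^2,\qquad\|g_{n+1}\|^2\ge(1-\tau^2)\eta^2. \tag{1.7}$$

Let $n\ge1$. Since $Gz_{n-1}-z_0=(n+1)g_n/2$, the identity for the squared norm of a convex combination shows that

$$(n+1)\|z_n-p\|^2\le\|z_0-p\|^2+n\|z_{n-1}-p\|^2-\frac{n(n+1)}4\|g_n\|^2 .$$

Summing and using (1.7), we obtain, for $n\le N$,

$$\|z_n-p\|^2+\frac{n(n+2)}{12}(1-\tau^2)\eta^2\le\|z_0-p\|^2 .$$

This proves (b) and shows that $N$ is finite.

For (c), we may assume that $t=n-m\ge1$. From (1.5) and (1.7),

$$\|g_n-g_m\|\le\frac{2t\tau\eta}{m+2},\qquad\|g_n-v_{n-1}\|\le\tau\eta.$$

Since $z_n-z_m=\frac t2g_n+\frac m2(g_n-g_m)$, it follows that

$$\|z_n-z_m\|^2\ge\frac{t^2\eta^2}4\big(\sqrt{1-\tau^2}-2\tau\big)^2\ge\frac{t^2\eta^2}5,\qquad\|2(z_n-z_m)-tv_{n-1}\|\le3\tau t\eta. \tag{1.8}$$

Next, $\|Gz_{n-1}-p\|\le\|z_{n-1}-p\|$ means that $\langle v_{n-1},p-z_{n-1}\rangle\ge\frac12\|v_{n-1}\|^2$. Hence, by (1.5) and (1.6),

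$$\langle v_{n-1},p-z_n\rangle\ge\tfrac12\big(\langle v_{n-1},g_n\rangle-\|v_{n-1}\|^2\big)\ge0.$$

Combining this with (1.8), we get

$$\begin{aligned}\|z_m-p\|^2&=\|z_n-p\|^2+\|z_n-z_m\|^2+2\langle z_n-z_m,p-z_n\rangle\\&\ge\|z_n-p\|^2+\tfrac15t^2\eta^2-3\tau t\eta\|z_n-p\|.\end{aligned}$$

Finally, $3\tau t\eta\|z_n-p\|\le\frac18t^2\eta^2+18\tau^2\|z_n-p\|^2$ and $\frac15-\frac18>\frac1{14}$. □

## 2. Main Results

Let $T:H\to H$ be nonexpansive. Fix $\varepsilon\in(0,1]$ and put

$$\tau=\frac{\sqrt\varepsilon}{20},\qquad\omega_0=1-\frac\varepsilon4,\qquad\omega_i=\frac{\varepsilon}{4}\,2^{-i}\quad(i\ge1).$$

Let $\mathbf H$ be the Hilbert space of sequences $\mathbf w=(w^0,w^1,\dots)$ in $H$ with $\|\mathbf w\|^2=\sum_i\omega_i\|w^i\|^2<\infty$. Put $L\mathbf w=\sum_i\omega_iw^i$. The weights sum to $1$, so $\|L\|\le1$. For $j\ge1$ define

$$\mathbf B_j=\{\mathbf w\in\mathbf H:\ \|w^i\|\le2^{-i}\text{ if }2\le2^i\le j,\quad w^i=0\text{ if }2^i>j\},$$

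$$\mathbf T_j\mathbf w=P_{\mathbf B_j}\big((w^i+Tx-x)_{i\ge0}\big),\quad\text{where }x=L\mathbf w. \tag{2.1}$$

The projection acts on each coordinate separately. It leaves the coordinate $i=0$ unchanged, projects finitely many coordinates onto balls, and sets the rest to zero.

**Theorem 2.1.** *Let $T:H\to H$ be nonexpansive with $\mathcal F=F(T)\ne\emptyset$. Given $x_1\in H$, put $n_1=1$ and $\mathbf w_1=(x_1/\omega_0,0,0,\dots)$. Generate $\{x_n\}$ in stages $j=1,2,\dots$ by*

$$\begin{gathered}
\mathbf a_j=\mathbf w_{n_j},\qquad\eta_j=\|\mathbf T_j\mathbf a_j-\mathbf a_j\|,\\
\mathbf w_{n+1}=\frac{\mathbf a_j+(n-n_j+1)\mathbf T_j\mathbf w_n}{n-n_j+2},\qquad x_{n+1}=L\mathbf w_{n+1}\qquad(n_j\le n<n_{j+1}),
\end{gathered}\tag{2.2}$$

*where $n_{j+1}$ is the first $n>n_j$ with $\|\mathbf T_j\mathbf w_n-\mathbf w_n\|^2\le(1-\tau^2)\eta_j^2$. If $\eta_j=0$, keep the sequence constant from $n_j$ on. Then the following hold.*

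(a) *$\{x_n\}$ converges strongly to a point $\bar x\in\mathcal F$.*

(b) *$\|x_n-p\|^2\le(1+\varepsilon)\|x_m-p\|^2$ for all $p\in\mathcal F$ and $m\le n$.*

(c) *For all $m\le n$,*

$$\|x_n-Tx_n\|\le\frac{120}{\sqrt\varepsilon}\cdot\frac{d(x_m,\mathcal F)}{n-m+1}.$$

*In particular, $\|x_n-Tx_n\|=o(1/n)$.*

Step $n$, including the restart test, needs only the single new value $Tx_n$. The vector $\mathbf w_n$ has at most $1+\log_2n$ nonzero coordinates.

*Proof.* We first record some properties of $\mathbf T_j$. Let $x=L\mathbf w$, $y=L\mathbf z$ and $u=(Tx-x)-(Ty-y)$. Then

$$\begin{aligned}\|\mathbf w-\mathbf z+(u,u,\dots)\|^2&=\|\mathbf w-\mathbf z\|^2+2\langle x-y,u\rangle+\|u\|^2\\&=\|\mathbf w-\mathbf z\|^2+\|Tx-Ty\|^2-\|x-y\|^2.\end{aligned}$$

Hence $\mathbf T_j$ is nonexpansive. It fixes every point of

$$\mathbf F_j=\{\mathbf w\in\mathbf B_j:L\mathbf w\in\mathcal F\}.$$

These sets are nonempty and increase with $j$. For $\mathbf w\in\mathbf B_j$ and $x=L\mathbf w$,

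$$\omega_0\|Tx-x\|^2\le\|\mathbf T_j\mathbf w-\mathbf w\|^2, \tag{2.3}$$

as one sees from the coordinate $i=0$. By convexity, the iterates of stage $j$ lie in $\mathbf B_j$. By Lemma 1.3, each stage with $\eta_j>0$ is finite.

If some $\eta_j$ is zero, then $x_{n_j}\in\mathcal F$ by (2.3). In that case (a) is immediate, as are (b) for $m\ge n_j$ and (c) for $n\ge n_j$. The remaining cases follow from the arguments below, applied to the finitely many stages. We therefore assume that all $\eta_j$ are positive.

We now prove (b). Let $n_h\le m<n_{h+1}$ and $p\in\mathcal F$, and put

$$\mathbf p=\mathbf w_m+\big((p-x_m)/\omega_0,0,0,\dots\big).$$

Then $\mathbf p\in\mathbf F_j$ for all $j\ge h$, and $\|\mathbf w_m-\mathbf p\|^2=\|x_m-p\|^2/\omega_0$. Lemma 1.3(c) gives

$$(1-18\tau^2)\|\mathbf w_n-\mathbf p\|^2\le\|x_m-p\|^2/\omega_0$$

for $m\le n\le n_{h+1}$. Lemma 1.3(b), applied to the later stages, extends this to all $n\ge m$. Since $\|x_n-p\|\le\|\mathbf w_n-\mathbf p\|$ and $\omega_0(1-18\tau^2)\ge1-0.3\varepsilon\ge(1+\varepsilon)^{-1}$, assertion (b) follows.

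Next we prove (c). Take $p=P_{\mathcal F}x_m$ above. Put $t_h=n_{h+1}-m$, and $t_l=n_{l+1}-n_l$ for $l>h$. Parts (c) and (b) of Lemma 1.3 give

$$\frac{t_h^2\eta_h^2}{14}+(1-18\tau^2)\|\mathbf a_{h+1}-\mathbf p\|^2\le\frac{d(x_m,\mathcal F)^2}{\omega_0},\qquad\sum_{l>h}\frac{t_l^2\eta_l^2}{13}\le\|\mathbf a_{h+1}-\mathbf p\|^2.$$

As $1-18\tau^2\ge13/14$, we conclude that

$$\sum_{l\ge h}t_l^2\eta_l^2\le\frac{14}{\omega_0}\,d(x_m,\mathcal F)^2. \tag{2.4}$$

If $j+1$ is not a power of $2$, then $\mathbf T_{j+1}=\mathbf T_j$, and so $\eta_{j+1}^2\le(1-\tau^2)\eta_j^2$. Suppose that $j+1=2^i$. The residuals of $\mathbf T_j$ and $\mathbf T_{j+1}$ at $\mathbf a_{j+1}$ differ only in coordinate $i$. There the first is zero, and the second has norm at most $\|Tx_{n_{j+1}}-x_{n_{j+1}}\|$. By (2.3),

$$\eta_{j+1}^2\le(1+\omega_i/\omega_0)(1-\tau^2)\eta_j^2.$$

Since $\prod_{i\ge1}(1+\omega_i/\omega_0)\le e^{1/3}<7/5$, we have $\eta_j^2\le\frac75(1-\tau^2)^{j-l}\eta_l^2$ for $l\le j$. Therefore

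$$\sum_{l\le j}\eta_l^{-2}\le\frac7{5\tau^2\eta_j^2}. \tag{2.5}$$

Let $n\ge m$ and $n_j\le n<n_{j+1}$. The Cauchy–Schwarz inequality, (2.4) and (2.5) yield

$$(n-m+1)^2\le\Big(\sum_{l=h}^jt_l\Big)^2\le\frac{98\,d(x_m,\mathcal F)^2}{5\,\omega_0\tau^2\eta_j^2}.$$

By (2.3) and Lemma 1.3(a), $\|x_n-Tx_n\|^2\le\eta_j^2/\omega_0$. Since $\sqrt{98/5}/(\omega_0\tau)\le120/\sqrt\varepsilon$, this proves the inequality in (c).

It remains to prove (a). Fix $p\in\mathcal F$ and $i\ge1$, and now let $\mathbf p=(p/\omega_0,0,0,\dots)$. For $u\in H$ with $\|u\|\le2^{-i}$, let $\mathbf u\in\mathbf H$ have $u$ in coordinate $i$, $-\omega_iu/\omega_0$ in coordinate $0$, and zeros elsewhere. Then $L\mathbf u=0$, so $\mathbf p+\mathbf u\in\mathbf F_j$ for $j\ge2^i$. For these $j$, Lemma 1.3(b) gives

$$\|\mathbf a_{j+1}-\mathbf p-\mathbf u\|^2\le\|\mathbf a_j-\mathbf p-\mathbf u\|^2.$$

Put $b_j=a_j^0-a_j^i$, so that $\langle\mathbf a_j,\mathbf u\rangle=-\omega_i\langle b_j,u\rangle$. Expanding the last inequality and taking the supremum over $u$, we obtain

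$$2^{1-i}\omega_i\|b_{j+1}-b_j\|\le\|\mathbf a_j-\mathbf p\|^2-\|\mathbf a_{j+1}-\mathbf p\|^2,\quad j\ge2^i. \tag{2.6}$$

The right side telescopes, so $\{b_j\}$ converges strongly. Now $\|a_j^0-b_j\|\le2^{-i}$ for all $j$, and $i$ is arbitrary. Hence $\{a_j^0\}$ is a Cauchy sequence.

It follows that $a_j^i=a_j^0-b_j$ converges for each $i\ge1$. Since $\|a_j^i\|\le2^{-i}$, the points $x_{n_j}=L\mathbf a_j$ converge strongly to some $\bar x$. For $n_j\le n<n_{j+1}$, Lemma 1.3(a) gives

$$\|x_n-x_{n_j}\|\le(n_{j+1}-n_j)\eta_j/2,$$

which tends to zero by (2.4). Thus $x_n\to\bar x$, and $\bar x\in\mathcal F$ by (c). Taking $m=\lceil n/2\rceil$ in (c) now gives $\|x_n-Tx_n\|=o(1/n)$. □

For a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$, write

$$I_1(a,b)=\int_a^b\frac{dt}{\psi(t)},\qquad I_2(a,b)=\int_a^b\frac{t\,dt}{\psi(t)^2}.$$

For a family of $\ell$ mappings, we put $q=1$ if $\ell=1$ and $q=2$ if $\ell\ge2$.

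**Theorem 2.2.** *Let $T_1,\dots,T_\ell$, $\mathcal F$, $T$ and $\Delta$ be as in Lemma 1.2. Let $\{x_n\}$ be generated by (2.2), with limit $\bar x$, and let $d(x_1,\mathcal F)\le R$. Suppose that, for some nondecreasing $\psi:(0,\infty)\to(0,\infty)$,*

$$\Delta(x)\ge\psi(d(x,\mathcal F)) \tag{2.7}$$

*for all $x\notin\mathcal F$ with $\|x-x_1\|\le3R$. If $0<\delta\le R$, then*

$$\|x_n-\bar x\|\le\delta\quad\text{for all}\quad n\ge1+\frac{60\cdot8^q}{\sqrt\varepsilon}\,I_q(\delta/12,R).$$

*Proof.* Put $\kappa=120/\sqrt\varepsilon$ and $d_n=d(x_n,\mathcal F)$. Theorem 2.1(b) implies that, for $m\le n$,

$$\|x_n-x_1\|\le3R,\qquad d_n\le\sqrt2\,d_m,\qquad\|x_n-\bar x\|\le2\sqrt2\,d_m. \tag{2.8}$$

Suppose that $d_m\le t$, $n\ge m$ and $d_n>t/2$. Then $\Delta(x_n)\ge\psi(t/2)$. If $\ell=1$, Theorem 2.1(c) gives

$$n-m+1\le\frac{\kappa t}{\psi(t/2)}\le4\kappa I_1(t/4,t/2).$$

If $\ell\ge2$, Lemma 1.2 and (2.8) give $\psi(t/2)^2\le3t\|x_n-Tx_n\|$, and therefore

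$$n-m+1\le\frac{3\kappa t^2}{\psi(t/2)^2}\le32\kappa I_2(t/4,t/2).$$

In both cases, an index with $d_n\le t/2$ is reached at most $60\cdot8^q\varepsilon^{-1/2}I_q(t/4,t/2)$ steps after $m$.

Apply this with $t=R,R/2,R/4,\dots$ as long as $t>\delta/3$. The intervals $(t/4,t/2)$ are disjoint and lie in $(\delta/12,R)$. We thus reach an index $m$ with $d_m\le\delta/3$ within the stated number of steps, and (2.8) completes the proof. □

We turn to lower bounds. A *deterministic black-box algorithm* starts at a given $x_1$ and chooses $x_{n+1}\in H$ as an arbitrary function of the values of $T_1,\dots,T_\ell$ at $x_1,\dots,x_n$. It may depend on $\psi$, $R$ and $\delta$, and no span condition is imposed. An answer returned after evaluations at $N$ points can be regarded as $x_{N+1}$.

**Theorem 2.3.** *Let $H$ be infinite dimensional, let $\ell\ge1$, and let $0<\delta<R$. Suppose that $\psi(t)/t$ is nondecreasing on $(0,\infty)$ with values in $(0,1/16]$. Let $N\ge0$ be an integer with*

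$$N\le\tfrac1{16}I_q(4\delta,4R).$$

*For every deterministic black-box algorithm there are nonexpansive $T_1,\dots,T_\ell:H\to H$ with a unique common fixed point $p$ such that $\|x_1-p\|\le R$, inequality (2.7) holds for all $x\ne p$, and*

$$\|x_n-p\|\ge\delta,\quad1\le n\le N+1.$$

*Proof.* By translation we may take $x_1=0$. The function $\theta(t)=8q\,(\psi(4t)/(4t))^q$ is nondecreasing with values in $(0,1/2]$, and

$$\int_\delta^R\frac{dt}{t\theta(t)}=\frac1{8q}I_q(4\delta,4R)\ge N. \tag{2.9}$$

We first choose the coordinates of $p$. There are positive numbers $p_i,\theta_i$ $(i\ge1)$ such that, with $\rho_i=(\sum_{l\ge i}p_l^2)^{1/2}$,

$$\rho_{N+1}=\delta,\qquad\theta_i=\theta(\max\{\delta,\rho_{i+1}\}),\qquad p_{i+1}=\sqrt{1-\theta_i}\,p_i. \tag{2.10}$$

Indeed, take $p_i^2=\delta^2\theta(\delta)(1-\theta(\delta))^{i-N-1}$ for $i>N$, and use (2.10) to define $\theta_i$ and $p_i$ successively for $i=N,\dots,1$.

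The sequence $\{\theta_i\}$ is nonincreasing, so

$$\rho_{i+1}^2=\sum_{l\ge i}(1-\theta_l)p_l^2\ge(1-\theta_i)\rho_i^2.$$

Consequently $\rho_{i+1}\ge\rho_i/\sqrt2$ and $\log(\rho_i/\rho_{i+1})\le\theta_i$. For $i\le N$ this gives $\int_{\rho_{i+1}}^{\rho_i}dt/(t\theta(t))\le1$. Summing and comparing with (2.9), we find that $\rho_1\le R$.

Next we define the mappings. Write $H=H'\oplus H''$ as an orthogonal sum of infinite dimensional subspaces. Fix an orthonormal sequence $\{f_i\}$ in $H''$. Let $\{e_i\}$ be an orthonormal sequence in $H'$, to be chosen later. Put

$$p=\sum_ip_ie_i,\qquad Q=\Big\{\sum_i\xi_ie_i:0\le\xi_i\le p_i\Big\}.$$

Then $P_Qx=\sum_i\xi_i(x)e_i$, where $\xi_i(x)$ is the point of $[0,p_i]$ nearest to $\langle x,e_i\rangle$. Define

$$Wx=p_1e_1+\sum_i\sqrt{1-\theta_i}\,\xi_i(x)e_{i+1},\qquad Zx=\sum_i\sqrt{\theta_i}\,(p_i-\xi_i(x))f_i.$$

We have $W(H)\subset Q$, $Wp=p$, $Zp=0$ and

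$$\|Wx-Wy\|^2+\|Zx-Zy\|^2=\|P_Qx-P_Qy\|^2. \tag{2.11}$$

If $\ell=1$, take $T_1=W$. If $\ell\ge2$, take $T_i=W+(-1)^iZ$. These mappings are nonexpansive by (2.11), and they fix $p$. In the second case each sign is used for at least a third of the indices, so

$$\Delta(x)^2\ge\tfrac23\big(\|x-Wx\|^2+\|Zx\|^2\big). \tag{2.12}$$

We verify the error bound. Let $d=\|x-p\|>0$ and $t=\|P_Qx-p\|$. If $t<d/2$, then $\|x-Wx\|\ge\|x-P_Qx\|\ge d/2$. Since $\psi(d)\le d/16$, it follows that $\Delta(x)\ge\psi(d)$.

Suppose that $t\ge d/2$. The indices with $\rho_i\le t/\sqrt2$ form a tail, and they contribute at most $t^2/2$ to $t^2=\sum_i(p_i-\xi_i(x))^2$. Every other index has $\rho_{i+1}>t/2$, and hence $\theta_i\ge\theta(d/4)$. Therefore

$$\|Zx\|^2\ge\tfrac12\theta(d/4)\,t^2. \tag{2.13}$$

For $\ell\ge2$, (2.12) and (2.13) give $\Delta(x)^2\ge\theta(d/4)d^2/12\ge\psi(d)^2$. For $\ell=1$, note that $\|Wx-p\|^2=t^2-\|Zx\|^2$ by (2.11). As $Wx\in Q$, we get

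$$\|x-Wx\|\ge\|P_Qx-Wx\|\ge t-\|Wx-p\|\ge\frac{\|Zx\|^2}{2t}\ge\frac{\theta(d/4)\,d}8=\psi(d).$$

Thus $p$ is the only common fixed point, and (2.7) holds.

Finally, we choose $\{e_i\}$ while running the algorithm. If $x$ is orthogonal to $e_i$ for all $i\ge n$, then $\xi_i(x)=0$ for those $i$, so $Wx$ and $Zx$ depend only on $x$ and $e_1,\dots,e_n$. For $n=1,\dots,N$, choose a unit vector $e_n\in H'$ orthogonal to $e_1,\dots,e_{n-1}$ and to $x_1,\dots,x_n$. All later vectors will also be orthogonal to $x_n$. The values at $x_n$, and hence $x_{n+1}$, are therefore already determined.

Choose the remaining $e_i$ orthogonal to $e_1,\dots,e_N$ and to $x_1,\dots,x_{N+1}$. Then $\|x_n-p\|\ge\rho_{N+1}=\delta$ for $n\le N+1$. □

Evaluating the integrals gives the following result.

**Corollary 2.4.** *Let $H$ be infinite dimensional. Consider all families of $\ell$ nonexpansive mappings that satisfy (2.7) and have a common fixed point within distance $R$ of $x_1$. The least worst-case number of evaluations with which a deterministic black-box algorithm finds a point within $\delta$ of $\mathcal F$ has the following order.*

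(a) *It is $\gamma^q\log(R/\delta)$ if $\psi(t)=t/\gamma$, $\gamma\ge16$ and $\delta\le R/4$.*

(b) *It is $\delta^{-q(\nu-1)}$ as $\delta\to0$ if $\psi(t)=\min\{ct^\nu,t/16\}$, where $c>0$, $\nu>1$ and $R$ are fixed.*

*For any fixed $\varepsilon$, algorithm (2.2) attains these orders without knowing $\psi$, $R$ or $\delta$.*

The next theorem explains why we do not ask for the limit $P_{\mathcal F}x_1$.

**Theorem 2.5.** *Let $H$ be infinite dimensional, let $R>0$ and let $N\ge1$. For every deterministic black-box algorithm there is a nonexpansive $T:H\to H$ with $\mathcal F=F(T)\ne\emptyset$ such that $d(x_1,\mathcal F)\le R$, $\|x-Tx\|\ge d(x,\mathcal F)$ for all $x$, and*

$$\|x_{N+1}-P_{\mathcal F}x_1\|\ge\frac R{2\sqrt{N+1}}.$$

*Proof.* Take $x_1=0$ and $M=2N+1$. For orthonormal vectors $e_0,\dots,e_M$ and $1\le i\le M$, put

$$u_i=e_0+e_i,\qquad D_i=\{x:\langle u_i,x\rangle\ge R\},\qquad G_ix=x+\max\{0,R-\langle u_i,x\rangle\}\,u_i.$$

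The mapping $G_i=2P_{D_i}-I$ is nonexpansive, takes values in $D_i$, and decreases none of the functionals $\langle u_l,\cdot\rangle$. Hence $T=G_M\cdots G_1$ is a nonexpansive retraction onto $\mathcal F=\bigcap_iD_i$. In particular, $\|x-Tx\|\ge d(x,\mathcal F)$.

Suppose that $x$ is orthogonal to $e_n,\dots,e_M$. Then $y=G_n\cdots G_1x$ satisfies $\langle e_0,y\rangle\ge R$ and is orthogonal to $e_{n+1},\dots,e_M$. So $Tx=y$, and this value depends only on $x$ and $e_0,\dots,e_n$. Fix $e_0$ and choose the other vectors as in the proof of Theorem 2.3. Then $x_{N+1}$ is orthogonal to $e_{N+1},\dots,e_M$.

The point $\frac R{M+1}\sum_iu_i$ lies on the boundary of every $D_i$ and is a positive combination of the inner normals. It is therefore $P_{\mathcal F}0$. Its norm is at most $R$, and its component in the span of $e_{N+1},\dots,e_M$ has norm $R/(2\sqrt{N+1})$. □

Thus, even under the error bound $\psi(t)=t$, algorithm (1.3) can need at least on the order of $R^2/\delta^2$ steps to come within $\delta$ of its limit. For fixed $\varepsilon$, algorithm (2.2) needs $O(\log(2R/\delta))$.

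We now apply these results to the problem of Theorem KCQ.

**Theorem 2.6.** *Let $C,F_1,F_2,A,B,S$ and $\mathcal F\ne\emptyset$ be as in Theorem KCQ. Fix $r\in(0,2\alpha]$ and $s\in(0,2\beta]$, and put*

$$T_1=J_r^{F_1}(I-rA)P_C,\qquad T_2=J_s^{F_2}(I-sB)P_C,\qquad T_3=(kI+(1-k)S)P_C.$$

*Let $\{x_n\}$ be generated by (2.2) with $T=(T_1+T_2+T_3)/3$. Then $\{x_n\}$ converges strongly to a point of $\mathcal F$ and satisfies Theorem 2.1(b) and (c). Under the error bound of Theorem 2.2, the rate of that theorem holds with $q=2$.*

*For one generalized equilibrium problem take $T=T_1$, and for one strict pseudocontraction take $T=T_3$. If the corresponding solution set is nonempty, the same conclusions hold for that set with $q=1$.*

*Proof.* By Lemma 1.1, the mappings $T_i:H\to C$ are nonexpansive. Their fixed points lie in $C$, so their fixed point sets are $\mathrm{EP}(F_1,A)$, $\mathrm{EP}(F_2,B)$ and $F(S)$. Apply Lemma 1.2 and Theorems 2.1 and 2.2. □

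*Remark 2.7.* The lower bounds of Theorem 2.3 apply to this class of problems. Any three nonexpansive self-mappings $T_1,T_2,T_3$ of $H$ arise in Theorem 2.6 from

$$C=H,\quad F_1=F_2=0,\quad A=I-T_1,\quad B=I-T_2,\quad S=T_3,$$

with $\alpha=\beta=1/2$, $r=s=1$ and $k=0$. The iterates in Theorem 2.6 may leave $C$, but the feasible points $P_Cx_n$ are at least as close to the limit.

*Remark 2.8.* We have not optimized the numerical constants, and we do not know whether the factor $\varepsilon^{-1/2}$ in Theorem 2.1(c) is best possible. The optimality statements concern fixed $\varepsilon$.
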